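# EXPLICIT CONSTRAINT MATRICES THAT STAY ILL-CONDITIONED UNDER ALL ERRORS UP TO A CONSTANT SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the constraint matrix of a polytope is known only up to errors, one may hope to replace it by a nearby matrix that is well-conditioned for interior point methods. We give a deterministic obstruction. Let $A$ be an $n\times n$ matrix of norm at most one. Suppose that, for a fixed proportion of the indices, the diagonal entry is bounded away from zero and the row and the column are dense, in a sense made precise below. Then, for large $n$, the circuit imbalance and the Dikin–Stewart–Todd condition number of $[A,I]$ exceed $\exp(n^{1/20})$ under every column scaling. No general position is assumed, and the hypothesis is stable under perturbations of small constant spectral norm. For example, if $H$ is the normalized Sylvester–Hadamard matrix of large order $n$, the bound holds for every matrix within distance $1/8$ of $[H,I]$. For a second explicit family we determine the distance to the well-conditioned matrices asymptotically.

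*Mathematics subject classification:* 90C51, 65F35, 15A12, 60B20.

*Key words:* Analytic center, Ill-conditioning, Circuit imbalance, Data errors, Hadamard matrix.

## 1. Introduction

Interior point methods for the polyhedron $\{z\mid Bz=b,\ z\ge0\}$ solve linear systems with matrices $BD^2B^T$, where the positive diagonal matrix $D$ changes at every iteration. The condition number that accounts for all such $D$ is the Dikin–Stewart–Todd measure
$$\bar\chi(B)=\sup_D\|B^T(BD^2B^T)^{-1}BD^2\|.$$
It is at least the circuit imbalance $\kappa(B)$, and the two agree up to a factor polynomial in the dimension [10]. These measures govern iteration bounds [8, 20] and the quality of basis preconditioners [15]. Write $\kappa^*(B)$ for the infimum of $\kappa$ over all column scalings. We study the problem
$$\inf\{\kappa^*(\tilde B)\ \mid\ \|\tilde B-B\|\le\delta\},\tag{1.1}$$
where $\|\cdot\|$ is the spectral norm and $\delta$ is the error level of the data.

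Problem (1.1) is suggested by the work of Wang, Dai and Xu [21] on the analytic center of an ill-conditioned polytope with errors. They absorb the errors into new variables and pass to a matrix $B=[A,I]$ with a small spectral condition number. It is natural to ask whether the error tolerance can also be spent to make $B$ well-conditioned for all $D$ at once. Elsewhere this strategy works: a small random perturbation controls Renegar's condition number [9] and the eigenvector condition number [4].

For $\kappa$, random perturbation is known to fail. Rademacher and Shu [16] showed that Gaussian matrices have exponentially ill-conditioned square submatrices, and Shmalo [19] found the exact rate. Explicit ill-conditioned sign matrices were constructed by Alon and Vu [2]. These results do not bound (1.1), since an exponentially small perturbation makes any one nearly singular submatrix exactly singular, and singular submatrices do not contribute to $\kappa$. The column bound of Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer [7] is stable under perturbation, but it gives a lower bound at most linear in the number of columns.

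We prove that (1.1) can be at least $\exp(n^{1/20})$ for explicit matrices of bounded norm and a constant $\delta$. More generally, we identify a deterministic pattern, a large diagonal combined with dense rows and columns, that forces this bound for all sufficiently large $n$.

The proof adapts several known tools: the arithmetic analysis of random normal vectors of Rudelson and Vershynin [18], its inhomogeneous version by Livshyts, Tikhomirov and Vershynin [12], a second moment argument in the spirit of [16], and conditioning by entropy [14, 17], applied to exchangeable arrays as in [1].

Section 2 restates the problem in a scale-invariant form and relates it to the analytic center. Section 3 proves the main result, Theorem 3.2. Section 4 gives the explicit examples, and Section 5 discusses what remains open.

## 2. Reformulation

Let $B$ have full row rank. For a basis $J$ of its columns, call $B_J^{-1}B_{J^c}$ a *tableau* of $B$. Then $\kappa(B)$ is the maximum of $1$ and the absolute values of all entries of all tableaux, and $\kappa^*(B)=\inf_D\kappa(BD)$ over positive diagonal $D$. Multiplying $A$ by a positive number does not change $\kappa^*([A,I])$.

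**Definition 2.1.** For a real matrix $X$, let $\omega(X)$ be the maximum of $|M_{ij}(M^{-1})_{ji}|$ over all nonsingular square submatrices $M$ of $X$ and all $i,j$. Put $\omega(0)=0$.

These products are Bristol's relative gains [6]. The value $\omega(X)$ is unchanged if rows or columns are permuted, repeated, or multiplied by nonzero numbers.

**Lemma 2.1.** *If $X$ is a submatrix of a tableau of $B$, then $\omega(X)\le\kappa^*(B)^2$.*

*Proof.* If $M$ is a nonsingular submatrix of a tableau, pivoting on $M$ gives a tableau containing $M^{-1}$. Hence $\omega(X)\le\kappa(B)^2$. Replacing $B$ by $BD$ only rescales the rows and columns of $X$. $\square$

The next lemma interprets these quantities for a polytope with error bars. For positive vectors $u,v$, let $x_{u,v}(b)$ be the analytic center of
$$\{x\mid -u\le x\le u,\ -v\le Ax-b\le v\},$$
that is, the point maximizing the product of the slacks. It is a smooth function of $b$ near $0$.

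**Lemma 2.2.** *We have $1+\sup_{u,v}\|x_{u,v}'(0)\|\ge\kappa^*([A,I])/(1+\|A\|)^2$.*

*Proof.* By symmetry $x_{u,v}(0)=0$. Differentiating the optimality condition shows that $x'_{u,v}(0)b$ minimizes
$$\sum_jx_j^2/u_j^2+\sum_i(Ax-b)_i^2/v_i^2 .$$
Let $M=A_{ST}$ be nonsingular. Take $u_j=1/s$ for $j\in T$, $v_i=1/s$ for $i\notin S$, and all other components equal to $s$. After multiplication by $s^2$, the objective tends to $\|x_{T^c}\|^2+\|(Ax-b)_S\|^2$ as $s\to0$. Its unique minimizer has $x_T=M^{-1}b_S$. So the supremum is at least $\chi=\max_M\|M^{-1}\|$.

Every tableau of $[A,I]$ consists, up to sign, of blocks $M^{-1}$, $M^{-1}A_{12}$, $A_{21}M^{-1}$ and $A_{22}-A_{21}M^{-1}A_{12}$. Hence $\kappa([A,I])\le(1+\|A\|)^2(1+\chi)$. $\square$

There is a simple upper bound for (1.1). Let $A$ be $n\times n$ with $\|A\|\le1$, let $\delta\le1$, and round the entries of $A$ to multiples of $\delta/n$. The result $\tilde A$ is within $\delta$ of $A$, and its nonzero minors have absolute values in $[(\delta/n)^n,2^n]$. Therefore
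$$\kappa([\tilde A,I])\le(2n/\delta)^n.\tag{2.1}$$

We now describe the matrices for which a lower bound holds.

**Definition 2.2.** A matrix $F\in R^{n\times n}$ is a *flat contraction* if $\|F\|\le1$ and $|F_{ij}|\le n^{-1/2}$ for all $i,j$. For $0<\alpha<1$, a matrix $A\in R^{n\times n}$ is *$\alpha$-dense* if $\|A\|\le1$ and there are flat contractions $F,G$ such that
$$|A_{kk}|\ge\alpha,\qquad(F^TA)_{kk}\ge\alpha,\qquad(AG^T)_{kk}\ge\alpha\tag{2.2}$$
for at least $\alpha n$ indices $k$.

**Lemma 2.3.** *If $A$ is $\alpha$-dense and $\|\tilde A-A\|\le\alpha/2$, then $\tilde A/2$ is $(\alpha/4)$-dense.*

*Proof.* We have $\|\tilde A\|\le2$, and each quantity in (2.2) changes by at most $\|\tilde A-A\|$. $\square$

## 3. The Lower Bound and Its Analysis

The argument compares two counts. Matrices of order $p$ with small $\omega$ can be described approximately with little more than $p$ bits. On the other hand, a single $\alpha$-dense matrix has exponentially many Schur complements, and a window of order $\sqrt n$ in such a complement retains a fixed share of the information about the pivots.

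We begin with a local statement.

**Lemma 3.1.** *For every $\nu\in(0,1/2)$ there are $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, $r=k^2$ and $\varepsilon=\exp(-k^{0.9})$. Let $\bar Y,D\in R^{r\times r}$ satisfy $\sum_{i,j}(\bar Y_{ij}^2+D_{ij}^2)\le r^2/\nu$, and suppose that $\nu\le|D_{ij}|\le1/\nu$ for at least $\nu r^2$ positions. Put $Y_{ij}=\bar Y_{ij}+\xi_{ij}D_{ij}$, where the $\xi_{ij}$ are independent uniform signs. Then, with probability at least $c/k$, every $X$ with $\max_{i,j}|X_{ij}-Y_{ij}|\le\varepsilon^5$ satisfies $\omega(X)>\varepsilon^{-1/2}$.*

The proof is given in Appendix A.

For $p\times p$ matrices we use the normalized norms $|X|_q=(p^{-2}\sum|X_{ij}|^q)^{1/q}$ and the inner product $\langle X,Y\rangle=p^{-2}\sum X_{ij}Y_{ij}$. Let
$$\mathcal W(p,K)=\{X\in R^{p\times p}\mid |X|_2\le1,\ \omega(X)\le K\}.$$

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is $C$ such that, for all $K\ge p\ge3$, the set $\mathcal W(p,K)$ contains a $\delta$-net for $|\cdot|_1$ with at most $\exp(Cp(\ln K)^{9.8})$ elements.*

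*Proof.* Constants in this proof depend only on $\delta$. It suffices to bound the size of a family $\mathcal N\subset\mathcal W(p,K)$ whose pairwise distances exceed $\delta$.

Put $d=\delta/16$ and $\nu=d^2/16$, and take $c,k_0$ from Lemma 3.1. Enlarge $k_0$ so that $\varepsilon\le\delta/9$ for $k\ge k_0$. Let $k\ge k_0$ be the least integer with $k^{0.9}\ge2\ln K$, so that $\varepsilon^{-1/2}\ge K$. Since $k\le C(\ln K)^{10/9}$, it is enough to prove
$$\ln|\mathcal N|\le Cpk^{8.8}.\tag{3.1}$$

Round all entries toward zero to multiples of $\varepsilon^5$. An entry has absolute value at most $p\le\varepsilon^{-1/2}$, so after rounding it takes at most $e^{L}$ values, where $L=6k^{0.9}$. Set
$$r=k^2,\qquad q=\lceil2kr^2L/(c\nu)\rceil,$$
so that $qrL\le Ck^{8.8}$. Distinct members of $\mathcal N$ have distinct roundings. Thus $\ln|\mathcal N|\le p^2L$, which gives (3.1) if $qr\ge p$. From now on assume $qr<p$.

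*Step 1: a block with nearly independent entries.* Choose a member of $\mathcal N$ uniformly, permute its rows and columns independently and uniformly, and round it. Call the result $Y$.

Let $h(t)$ be the conditional Shannon entropy of one entry of $Y$, given the other entries of a $(t+1)\times(t+1)$ submatrix containing it. By symmetry this does not depend on the positions. The function $h$ is nonincreasing with values in $[0,L]$. Hence some $t\in\{0,r,\dots,(q-1)r\}$ satisfies $h(t)-h(t+r)\le L/q$.

Let $\mathcal B=\{t+1,\dots,t+r\}^2$, and let $\mathcal F$ consist of the entries in $\{1,\dots,t+r\}^2\setminus\mathcal B$. Each entry in $\mathcal B$ has entropy at most $h(t)$ given $\mathcal F$. By the chain rule, the whole block has entropy at least $r^2h(t+r)$ given $\mathcal F$.

Let $P_{\mathcal F}$ be the conditional law of the block, and let $Q_{\mathcal F}$ be the product of its marginals. The preceding bounds give
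$$\mathbb E\,\mathrm{KL}(P_{\mathcal F}\,\|\,Q_{\mathcal F})\le r^2L/q\le c\nu/(2k).$$
Call an $r\times r$ matrix *bad* if all matrices within entrywise distance $\varepsilon^5$ have $\omega>K$. The actual block is never bad. So the divergence is at least $-\ln(1-Q_{\mathcal F}(\text{bad}))\ge Q_{\mathcal F}(\text{bad})$, and
$$\mathbb E\,Q_{\mathcal F}(\text{bad})\le c\nu/(2k).\tag{3.2}$$

*Step 2: the entries are predictable.* Let $\hat Y$ be the entrywise conditional median of $Y$ given its first $t$ rows and first $t$ columns. By symmetry, $e=\mathbb E|Y_{ij}-\hat Y_{ij}|$ is the same for all $i,j>t$. We claim that $e\le\delta/8$.

Suppose not. Given $\mathcal F$, draw $Y',Y''$ independently from $Q_{\mathcal F}$, and put $\bar Y=(Y'+Y'')/2$ and $D=(Y'-Y'')/2$. For independent signs $\xi_{ij}$, the matrix $(\bar Y_{ij}+\xi_{ij}D_{ij})$ again has conditional law $Q_{\mathcal F}$.

The data $\mathcal F$ are contained in the first $t$ rows and columns, and a median minimizes the mean absolute error. Therefore
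$$\mathbb E|D_{ij}|\ge e/2\ge d,\qquad\mathbb E(\bar Y_{ij}^2+D_{ij}^2)=\mathbb EY_{ij}^2\le1 .$$
The ranges $|D_{ij}|<d/4$ and $|D_{ij}|>4/d$ each contribute at most $d/4$ to $\mathbb E|D_{ij}|$. By Cauchy–Schwarz, the middle range has probability at least $d^2/4=4\nu$.

Consequently, with probability at least $2\nu$, at least $2\nu r^2$ entries of $D$ lie in the middle range. The bound $\sum(\bar Y_{ij}^2+D_{ij}^2)\le r^2/\nu$ fails with probability at most $\nu$. So Lemma 3.1 applies with probability at least $\nu$, and $\mathbb E\,Q_{\mathcal F}(\text{bad})\ge c\nu/k$. This contradicts (3.2).

*Step 3: counting.* With probability at least $1/2$ we have $|Y-\hat Y|_1\le\delta/4$. In that case the permuted member of $\mathcal N$ is within $\delta/2$ of $\hat Y$. Fix permutations for which this holds for at least half of $\mathcal N$. These members give distinct matrices $\hat Y$, and $\hat Y$ takes at most $e^{2tpL}$ values. Hence $\ln|\mathcal N|\le\ln2+2pqrL$, which proves (3.1). $\square$

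We also need a theorem of Bourgain and Tzafriri [5], which follows as well from the paving theorem [13]. For every $\eta>0$ there is $c(\eta)>0$ such that every real $N\times N$ matrix with zero diagonal and norm at most $1$ has a principal submatrix of order at least $c(\eta)N$ and norm at most $\eta$.

**Theorem 3.2.** *For every $\alpha\in(0,1)$ there is $n_0$ such that every $\alpha$-dense matrix $A$ of order $n\ge n_0$ satisfies*
$$\kappa^*([A,I])>\exp(n^{1/20}).$$
*The same bound holds for every $\tilde A$ with $\|\tilde A-A\|\le\alpha/2$.*

*Proof.* The second assertion follows from the first and Lemma 2.3, after enlarging $n_0$. Suppose that $n$ is large and $\kappa^*([A,I])\le\exp(n^{1/20})$. Put $K=\exp(2n^{1/20})$.

*Step 1: a family of Schur complements.* Let $\eta=\alpha^2/10$. The off-diagonal part of $A$ has norm at most $2$. By the Bourgain–Tzafriri theorem there is a set $\mathcal K$ of indices satisfying (2.2) such that $c(\alpha)n\le|\mathcal K|\le n/2$ and the off-diagonal part of $A_{\mathcal K\mathcal K}$ has norm at most $\eta$. Let $O$ be the complement of $\mathcal K$, so $|O|\ge n/2$.

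For $S\subset\mathcal K$ we have $\|A_{SS}^{-1}\|\le2/\alpha$. Define
$$M(S)=A_{OO}-A_{OS}A_{SS}^{-1}A_{SO}.$$
Then $\|M(S)\|\le3/\alpha$. Since $M(S)$ is a submatrix of a tableau of $[A,I]$, Lemma 2.1 gives $\omega(M(S))\le K$.

For $k\in\mathcal K\setminus S$, one more pivot gives
$$M(S)-M(S\cup\{k\})=uv^T/w,\tag{3.3}$$
where
$$u=A_{Ok}-A_{OS}A_{SS}^{-1}A_{Sk},\qquad v^T=A_{kO}-A_{kS}A_{SS}^{-1}A_{SO},\qquad w=A_{kk}-A_{kS}A_{SS}^{-1}A_{Sk}.$$
Here $|w-A_{kk}|\le2\eta^2/\alpha<\alpha$. Thus $w$ has the sign of $A_{kk}$, and $|w|\le2$.

Let $f_k=F_{Ok}$ and $g_k=G_{kO}^T$. Removing the indices in $\mathcal K$ from the sum $(F^TA)_{kk}$ changes it by at most $n^{-1/2}+\eta$, and $\|u-A_{Ok}\|\le2\eta/\alpha$. The same estimates hold for rows. Hence
$$f_k^Tu\ge\alpha/2,\qquad g_k^Tv\ge\alpha/2.\tag{3.4}$$

Let $\xi_k$, $k\in\mathcal K$, be independent uniform signs, and put $M=M(\{k\mid\xi_kA_{kk}<0\})$. By (3.3) and (3.4),
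$$f_k^T\,\mathbb E[\xi_kM]\,g_k=\tfrac12\,\mathbb E\big[(f_k^Tu)(g_k^Tv)/|w|\big]\ge\alpha^2/16.\tag{3.5}$$

*Step 2: a small window.* Let $p=\lceil\sqrt n\,\rceil$. Choose $i_1,\dots,i_p,j_1,\dots,j_p$ uniformly from $O$, independently of each other and of $\xi$. Define $p\times p$ matrices
$$X_{ab}=\sqrt n\,M_{i_aj_b},\qquad(\Phi_k)_{ab}=nf_k(i_a)g_k(j_b),\qquad Z=n^{-1/2}\sum_{k\in\mathcal K}\xi_k\Phi_k .$$
We have $\omega(X)\le K$ and $\mathbb E|X|_2^2\le18/\alpha^2$. The entries of $\Phi_k$ are at most $1$ in absolute value, so $\mathbb E|Z|_4^4\le3$. By (3.5),
$$\mathbb E\langle Z,X\rangle=\frac n{|O|^2}\sum_{k\in\mathcal K}f_k^T\,\mathbb E[\xi_kM]\,g_k\ \ge\ c_1:=\frac{\alpha^2c(\alpha)}{16}.\tag{3.6}$$

We next show that $Z$ is spread over many directions. Given the window, the covariance operator of $Z$ has the same nonzero eigenvalues as the matrix $\Gamma_{kl}=\langle\Phi_k,\Phi_l\rangle/n$.

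The number $\langle\Phi_k,\Phi_l\rangle$ is the product of $\frac np\sum_af_k(i_a)f_l(i_a)$ and the analogous average for $g$, and these two factors are independent. The first has second moment at most $4(f_k^Tf_l)^2+1/p$, and similarly for the second. Also $\sum_{k,l}(f_k^Tf_l)^2\le n$ and $|f_k^Tf_l|\le1$, and likewise for $g$. Therefore
$$\mathbb E\sum_{k,l}\Gamma_{kl}^2\le n^{-2}\big(16n+8n/p+n^2/p^2\big)\le25/n .$$

For $\lambda>0$ write $Z=Z'+Z''$, where $Z''$ is the projection of $Z$ on the eigenspaces with eigenvalue greater than $\lambda/n$. Then
$$\mathbb E|Z''|_2^2\le25/\lambda.\tag{3.7}$$
Given the window, for any fixed $Y$ with $|Y|_2\le1$, the quantity $\langle Z',Y\rangle$ is a linear combination of the $\xi_k$ with variance at most $\lambda/n$.

*Step 3: comparison with the net.* Let $\mathcal N$ be the $\delta$-net of $\mathcal W(p,K)$ from Theorem 3.1. Then $\ln(2|\mathcal N|)\le C(\delta)n^{0.99}$. The maximal inequality for subgaussian variables gives
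$$\mathbb E\max_{Y\in\mathcal N}|\langle Z',Y\rangle|\le\big(2\lambda C(\delta)n^{-0.01}\big)^{1/2}.\tag{3.8}$$

Fix $R>0$. By Hölder's and Markov's inequalities, the event $|X|_2>R$ contributes at most $C'(\alpha)R^{-1/2}$ to $\mathbb E\langle Z,X\rangle$.

If $|X|_2\le R$, write $X=R(Y+\Delta)$ with $Y\in\mathcal N$, $|\Delta|_1\le\delta$ and $|\Delta|_2\le2$. Then
$$|\langle Z,\Delta\rangle|\le|Z|_4|\Delta|_{4/3}\le|Z|_4\sqrt{2\delta}.$$
Together with (3.7) and (3.8), this yields
$$\mathbb E\langle Z,X\rangle\le C'(\alpha)R^{-1/2}+R\Big(2\sqrt\delta+5\lambda^{-1/2}+\big(2\lambda C(\delta)n^{-0.01}\big)^{1/2}\Big).$$
Choose $R$ large, then $\delta$ small and $\lambda$ large, all depending only on $\alpha$. For large $n$ the right side is less than $c_1$, which contradicts (3.6). $\square$

## 4. Some Explicit Examples

For positive semidefinite matrices, the condition on the diagonal is automatic.

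**Corollary 4.1.** *Fix $\alpha\in(0,1)$. Let $A$ be symmetric positive semidefinite with $\|A\|\le1$, and suppose that $\mathrm{tr}(F^TA)\ge\alpha n$ for some flat contraction $F$. For $n\ge n_0(\alpha)$, every $\tilde A$ with $\|\tilde A-A\|\le\alpha^2/8$ satisfies $\kappa^*([\tilde A,I])>\exp(n^{1/20})$.*

*Proof.* Since $(F^TA)_{kk}\le1$, at least $\alpha n/2$ indices have $(F^TA)_{kk}\ge\alpha/2$. For these, $A_{kk}\ge\|Ae_k\|^2\ge\alpha^2/4$. With $G=F^T$, the matrix $A$ is $(\alpha^2/4)$-dense. $\square$

Next consider $[I,I]$, the constraint matrix of a box, for which $\kappa=1$. We add a deterministic error of arbitrarily small fixed size. Any repair must then be asymptotically as large as the error itself.

**Corollary 4.2.** *Fix $C_0\ge1$ and $0<\alpha<\sigma\le1$. Let $U$ be an orthogonal matrix of order $n$ with $|U_{ij}|\le C_0n^{-1/2}$, such as a normalized Hadamard or discrete cosine matrix. For $n\ge n_0(\alpha,C_0)$, every $\tilde A$ with*
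$$\|\tilde A-(I+\sigma U)\|\le\sigma-\alpha$$
*satisfies $\kappa^*([\tilde A,I])>\exp(n^{1/20})$. The radius cannot be increased to $\sigma$.*

*Proof.* Each of $|\tilde A_{kk}|$, $(U^T\tilde A)_{kk}$ and $(\tilde AU^T)_{kk}$ is at least $\alpha-C_0n^{-1/2}\ge\alpha/2$. Also $\|\tilde A\|\le3$. With $F=G=U/C_0$, the matrix $\tilde A/3$ is $\alpha/(6C_0)$-dense. The identity matrix lies at distance exactly $\sigma$. $\square$

The last example has spectral condition number one, and both of its blocks may be perturbed.

**Corollary 4.3.** *Let $V$ be an orthogonal matrix of order $n/2$ with entries $\pm(n/2)^{-1/2}$, and let*
$$H=\frac1{\sqrt2}\begin{pmatrix}V&V\\V&-V\end{pmatrix}.$$
*This includes the normalized Sylvester–Hadamard matrices. For all sufficiently large $n$, every $\tilde B\in R^{n\times2n}$ with $\|\tilde B-[H,I]\|\le1/8$ satisfies*
$$\inf_D\bar\chi(\tilde BD)\ge\kappa^*(\tilde B)>\exp(n^{1/20}).$$

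*Proof.* Put $B=[H,I]$. Let $J$ consist of the first $n/2$ columns of $H$ and the last $n/2$ columns of $I$. Then
$$B_J^{-1}=\begin{pmatrix}\sqrt2V^T&0\\-I&I\end{pmatrix},\qquad T=B_J^{-1}B_{J^c}=\begin{pmatrix}I&\sqrt2V^T\\-\sqrt2V&-I\end{pmatrix}.$$
We have $\|B_J^{-1}\|=(2+\sqrt2)^{1/2}<1.85$ and $\|T\|\le1+\sqrt2$. So $\tilde B_J$ is nonsingular. With $\Delta=\tilde B-B$, the corresponding tableau $\tilde T$ satisfies
$$\|\tilde T-T\|=\|\tilde B_J^{-1}(\Delta_{J^c}-\Delta_JT)\|\le\frac{\frac18\sqrt{1+(1+\sqrt2)^2}}{1/1.85-1/8}<0.8 .$$

Let $F=G$ be one half of the off-diagonal part of $T$. This is a flat contraction, and $(F^TT)_{kk}=(TG^T)_{kk}=|T_{kk}|=1$ for all $k$. The corresponding quantities for $\tilde T$ are at least $0.2$, and $\|\tilde T\|\le4$. Hence $\tilde T/4$ is $(1/20)$-dense. Finally, $\tilde B$ and $[\tilde T,I]$ agree up to row operations and the order of the columns, so they have the same $\kappa^*$. $\square$

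## 5. Conclusions

Slack variables can make the spectral condition number of a constraint matrix small. For the matrices above, however, neither column scaling nor any change of the data within the stated constant tolerance brings $\bar\chi$ below $\exp(n^{1/20})$. By Lemma 2.2, for each perturbed $\tilde A$ there are error bars for which the analytic center has stretched-exponential sensitivity to $b$.

The result has three limitations. First, it concerns the worst case over diagonal weights or error bars, and it is not a lower bound on running time. Second, we have not optimized the exponent $1/20$, while the upper bound (2.1) is $\exp(O(n\ln n))$. The threshold $n_0$ is also very large, because the appendix uses the regularity lemma. Third, the proof needs the large diagonal entries in (2.2), and we do not know whether dense rows and columns alone suffice. In particular, we do not settle the conjecture of Balan and Wang [3], which predicts exponential ill-conditioning for every $n\times(2n-1)$ matrix in general position.

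## Appendix A. Proof of Lemma 3.1

Throughout, $k$ is large and $c,C$ denote positive constants depending only on $\nu$. Call a position *active* if $\nu\le|D_{ij}|\le1/\nu$. Put $w_{ij}=\bar Y_{ij}^2+D_{ij}^2$, so that $Y_{ij}^2\le2w_{ij}$. Set
$$a=\frac\nu8,\qquad\Lambda=\frac{128}{a\nu^2},\qquad\beta=k^{-1/25},\qquad\theta_0=\frac{\nu\rho\sqrt k}{16},\qquad\Theta=\varepsilon^{-3}.$$
The constant $\rho\in(0,1)$ is chosen in Case 1 below and depends only on $\nu$. Since $k\beta^2=k^{0.92}$, the quantity $\exp(-ck\beta^2)$ is smaller than any fixed power of $\varepsilon$.

Let $S$ be a set of $k$ rows and $T$ a sequence of $k$ distinct columns. Write $Y_j\in R^S$ for column $j$ restricted to $S$, and $N_j\subset S$ for its active rows. Call $(S,T)$ *balanced* if the following hold.

1. Every $j\in T$ satisfies $|N_j|\ge ak$ and $\sum_{i\in S}w_{ij}\le\Lambda k$.
2. Every $i\in S$ lies in $N_j$ for at least $ak/2$ columns $j\in T$.
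3. For every $I\subset S$ with $|I|\ge\rho^2k/4$, all but at most $ak/50$ columns $j\in T$ satisfy $|N_j\cap I|\ge a|I|$.

### A.1. Normal vectors have no arithmetic structure

Fix a balanced pair. Say that $z\in R^S$ is *$(\theta,j,b)$-resonant* if $\mathrm{dist}(\theta D_{ij}z_i,\mathbb Z)\le b$ for at least $ak/2$ indices $i\in N_j$. Call $z$ *smooth* if it is not $(\theta,j,\beta)$-resonant for any $\theta\in[\theta_0,\Theta]$ and $j\in T$.

The function $\varphi(\theta)=\mathbb E\exp(\mathrm i\pi\theta Y_j^Tz)$ satisfies
$$|\varphi(\theta)|=\prod_i|\cos(\pi\theta D_{ij}z_i)|\le\exp\Big(-2\sum_i\mathrm{dist}(\theta D_{ij}z_i,\mathbb Z)^2\Big).\tag{A.1}$$
If $z$ is not $(\theta,j,b)$-resonant, more than $ak/2$ of these distances exceed $b$.

**Lemma A.1.** *With probability at least $1-e^{-ck}$, every unit vector orthogonal to at least $k-2$ of the columns $Y_j$, $j\in T$, is smooth.*

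*Proof.* By a union bound we may fix the $k-2$ columns. Let $M$ be the matrix having them as rows, so $\|M\|_F^2\le2\Lambda k^2$. Consider a unit vector $y$ with $My=0$.

*Case 1: $\|y\|_1\le\rho\sqrt k$.* Let $\tau\le1/2$ be a small constant. Round the coordinates of $y$ independently and without bias to adjacent multiples of $\tau/\sqrt k$. The result $z$ satisfies $\|z\|\ge1/2$, $\mathbb E\|z\|_1=\|y\|_1$ and $\mathbb E\|Mz\|^2\le2\Lambda\tau^2k$. So some grid point satisfies
$$\|z\|\ge1/2,\qquad\|z\|_1\le3\rho\sqrt k,\qquad\|Mz\|^2\le6\Lambda\tau^2k.\tag{A.2}$$

Now fix $z$ with $\|z\|\ge1/2$. By condition 2, the sums $\sum_{i\in N_j}z_i^2$ over our $k-2$ columns total at least $ak\|z\|^2/3$. Hence at least $ak/6$ of them are at least $a\|z\|^2/6$. For each such column, $W=Y_j^Tz$ has variance at least $v^2:=\nu^2a/24$.

Since $\mathbb EW^4\le3(\mathbb EW^2)^2$, the Paley–Zygmund inequality gives $\mathbb P(|W|\ge v/2)\ge3/16$. By Chernoff's bound, $\|Mz\|^2\ge av^2k/256$ except with probability $e^{-ak/256}$. Choose $\tau$ so small that this contradicts (A.2).

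The number of grid points with $\|z\|_1\le3\rho\sqrt k$ is at most $\binom{2k+N}{N}$, where $N=\lfloor3\rho k/\tau\rfloor$. Choose $\rho$ so small that this is at most $e^{ak/512}$. Then Case 1 occurs with probability at most $e^{-ak/512}$. Condition 3 has not been used, so the choice of $\rho$ is not circular.

*Case 2: $\|y\|_1>\rho\sqrt k$ and $y$ is not smooth.* The coordinates of absolute value below $\rho/(4\sqrt k)$ contribute at most $\rho\sqrt k/4$ to $\|y\|_1$, and so do those above $4/(\rho\sqrt k)$. By Cauchy–Schwarz, at least $\rho^2k/4$ coordinates lie between these bounds.

Let $\theta^*\in[\theta_0,\Theta]$ be least such that $y$ is $(\theta^*,j^*,\beta)$-resonant for some $j^*\in T$. Round $\theta^*$ down to $\theta\in\theta_0+\varepsilon\mathbb Z$. There are at most $k\varepsilon^{-4}$ possible pairs $(\theta,j^*)$. Fix one, and put
$$\lambda=\frac{\nu\beta}{2\theta},\qquad t=\lambda\sqrt k .$$
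Then $\Theta^{-1}\le t\le8\beta/\rho$. Every $z\in y+[-\lambda,\lambda]^S$ has the following properties.

- (a) $\|z\|\le2$, and the set $I$ of indices with $\rho/(8\sqrt k)\le|z_i|\le8/(\rho\sqrt k)$ has at least $\rho^2k/4$ elements.
- (b) The vector $z$ is $(\theta,j^*,2\beta)$-resonant.
- (c) It is not $(s,j,\beta/2)$-resonant for any $s\in[\theta_0,\theta)$ and $j\in T$.

Let $\mathcal Z$ be the deterministic set of all $z$ satisfying (a)–(c). For $z$ uniform in the cube around $y$, the mean of $\|Mz\|^2$ is $\lambda^2\|M\|_F^2/3\le\Lambda t^2k$. So the existence of $y$ implies that $\{z\in\mathcal Z\mid\|Mz\|^2\le2\Lambda t^2k\}$ has volume at least $(2\lambda)^k/2$. By Markov's inequality, the probability of this is at most
$$2(2\lambda)^{-k}\,\mathrm{vol}(\mathcal Z)\,\sup_{z\in\mathcal Z}\mathbb P\big(\|Mz\|^2\le2\Lambda t^2k\big).\tag{A.3}$$

We first bound the volume. For $i\in N_{j^*}$, the set $\{x\mid\mathrm{dist}(\theta D_{ij^*}x,\mathbb Z)\le2\beta\}$ has density $4\beta$ and period at most $C/\sqrt k$. The integral of $e^{-kx^2}$ over it is therefore at most $C\beta/\sqrt k$. Using $1\le e^{4k-k\|z\|^2}$ on $\mathcal Z$, and summing over the possible index sets in (b), we get
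$$\mathrm{vol}(\mathcal Z)\le C^kk^{-k/2}\beta^{ak/2}=C^kk^{-k/2}k^{-ak/50}.\tag{A.4}$$

Next fix $z\in\mathcal Z$ and let $W=Y_j^Tz$. The Fourier transform of the Gaussian gives
$$\mathbb Ee^{-W^2/t^2}\le t\int e^{-2t^2s^2}|\varphi(s)|\,ds .$$
The range $|s|\ge\theta$ contributes at most $1$ to the integral, because $t^2\theta^2=\nu^2k\beta^2/4$ and $1/t\le\Theta$. The range $\theta_0\le|s|<\theta$ also contributes at most $1$, by (c) and (A.1). The remaining range contributes at most $\sqrt k$.

If $|N_j\cap I|\ge a|I|$, the remaining range contributes only $C$. Indeed, for $|s|\le\theta_0$ and $i\in N_j\cap I$ we have $c|s|/\sqrt k\le|sD_{ij}z_i|\le1/2$, so $|\varphi(s)|\le e^{-cs^2}$. By condition 3 and the independence of the columns,
$$\mathbb P\big(\|Mz\|^2\le2\Lambda t^2k\big)\le e^{2\Lambda k}\,\mathbb Ee^{-\|Mz\|^2/t^2}\le C^kt^{k-2}k^{ak/100}.\tag{A.5}$$

By (A.4) and (A.5), the quantity (A.3) is at most $C^k\Theta^2k^{-ak/100}$. Its sum over all pairs $(\theta,j^*)$ is at most $e^{-k}$. $\square$

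### A.2. Densities at exponentially small scales

Let $\psi(x)=\max(1-|x|,0)$. Then
$$\psi(x)=\int g(\theta)e^{\mathrm i\pi\theta x}d\theta,\qquad g(\theta)=\frac12\Big(\frac{\sin(\pi\theta/2)}{\pi\theta/2}\Big)^2,$$
where $0\le g(\theta)\le\min(1/2,\theta^{-2})$ and $|g(\theta)-1/2|\le\theta^2$.

For a fixed smooth $z$, a column $j\in T$ and $W=Y_j^Tz$, define
$$f(s,x)=\frac1s\,\mathbb E\psi\Big(\frac{W-x}s\Big)=\int g(s\theta)e^{-\mathrm i\pi\theta x}\varphi(\theta)\,d\theta .$$
For $s\ge\varepsilon$, the frequencies $|\theta|>\Theta$ contribute at most $2\varepsilon$. By (A.1), those with $\theta_0\le|\theta|\le\Theta$ contribute at most $\Theta e^{-ak\beta^2/2}\le\varepsilon$. This remains true if up to $ak/4$ signs of column $j$ are fixed. Hence, also under such conditioning,
$$\mathbb E\psi\big((W-x)/\varepsilon\big)\le\varepsilon(\theta_0+3\varepsilon)\le\varepsilon\sqrt k\qquad\text{for all }x.\tag{A.6}$$

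Put $\gamma=k^{-5/4}$. Comparing the integrands on $|\theta|\le\theta_0$ gives
$$|f(\varepsilon,2\varepsilon)-f(\gamma,0)|\le6\varepsilon+2\theta_0(2\gamma^2\theta_0^2+\pi\varepsilon\theta_0)\le1/k.\tag{A.7}$$

### A.3. Sampling balanced pairs

Let $\eta>0$ be sufficiently small in terms of $\nu$ and $\rho$. We apply the bipartite form of Szemerédi's regularity lemma [11] to the graph of active positions. Apart from at most $\eta r$ vertices on each side, it divides the rows and the columns into $q\le Q(\eta)$ classes each, of a common size $\ell$, such that all but $\eta q^2$ pairs of classes are $\eta$-regular. A pair is $\eta$-regular if any two subsets of size at least $\eta\ell$ span a density within $\eta$ of the density of the pair.

The discarded vertices and the irregular pairs contain at most $3\eta r^2$ active positions. Pairs of density below $\nu/4$ contain at most $\nu r^2/4$. So do the pairs on which the mean of $w_{ij}$ exceeds $4/\nu^2$. Hence there is a regular pair $(\mathcal R,\mathcal C)$ with density $\mu\ge2a$ and mean of $w_{ij}$ at most $4/\nu^2$. Its classes have size $\ell\ge ck^2$.

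Let $\mathcal R_0$ consist of the rows of $\mathcal R$ whose degree in $\mathcal C$ is within $\eta\ell$ of $\mu\ell$. By regularity, $|\mathcal R_0|\ge(1-2\eta)\ell$. Moreover, each row of $\mathcal R_0$ has more than $(\mu+\eta)^2\ell$ common neighbors with at most $\eta\ell$ rows of $\mathcal R$.

Call a $k$-set $S\subset\mathcal R_0$ *admissible* if it contains at most $8\eta k^2$ ordered pairs of distinct rows with that many common neighbors, and the mean of $w_{ij}$ over $S\times\mathcal C$ is at most $32/\nu^2$. By Markov's inequality, at least half of the $k$-subsets of $\mathcal R_0$ are admissible.

Let $S$ be admissible, let $I\subset S$ be nonempty, and choose $j$ uniformly from $\mathcal C$. Then $|N_j\cap I|$ has mean at least $(\mu-\eta)|I|$ and variance at most $k+12\eta k^2\le13\eta k^2$. Chebyshev's inequality gives
$$\mathbb P\big(|N_j\cap I|<a|I|\big)\le\frac{52\eta k^2}{a^2|I|^2}.\tag{A.8}$$

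Let $\mathcal C(S)$ be the set of columns in $\mathcal C$ satisfying condition 1. By (A.8) with $I=S$ and the choice of $\Lambda$, it omits at most $a\ell/2$ columns. In particular, every row of $S$ is active in at least $a\ell$ columns of $\mathcal C(S)$.

Choose $S$ uniformly among the admissible sets. Then choose $T=(j_1,\dots,j_k)$ uniformly among the sequences of distinct columns of $\mathcal C(S)$. Condition 1 always holds. By Hoeffding's inequality for sampling without replacement, condition 2 fails with probability at most $ke^{-a^2k/2}$. By (A.8), condition 3 fails with probability at most
$$4^k\big(1664\,\eta\,a^{-2}\rho^{-4}\big)^{ak/50}\le e^{-k}.$$
So $(S,T)$ is balanced with probability at least $1-e^{-ck}$.

### A.4. Completion of the proof

Let $h$ be a unit vector orthogonal to $Y_{j_1},\dots,Y_{j_{k-1}}$, chosen by a fixed rule from these columns, and put $W=h^TY_{j_k}$. Let $\mathcal E$ be the event that $(S,T)$ is balanced, $h$ is smooth, and $[Y_{j_1},\dots,Y_{j_{k-1}}]$ has least singular value at least $\varepsilon/k$. This event does not depend on the signs in column $j_k$.

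To estimate its probability, test each of the first $k-1$ columns against a unit normal to the other $k-2$. By Lemma A.1 and (A.6), each column is at distance at least $\varepsilon/2$ from the span of the others, except with total probability $e^{-ck}+2k^{3/2}\varepsilon$. In that case the least singular value is at least $\varepsilon/(2\sqrt k)$. Hence $\mathbb P(\mathcal E^c)\le k^2\varepsilon$.

*First moment.* Fix $Y$, $S$ and $j_1,\dots,j_{k-2}$, and choose a plane orthogonal to these $k-2$ columns. At least $\ell/3$ columns of $\mathcal C(S)$ remain. Their projections on the plane have length at most $\sqrt{2\Lambda k}$.

Divide the lines through the origin of the plane into $N=\lceil2\pi\sqrt{2\Lambda k}/\gamma\rceil$ equal sectors, assigning zero projections arbitrarily. Since $N\le Ck^{7/4}\le\ell/6$, the columns $j_{k-1}$ and $j_k$ fall in the same sector with probability at least $1/(2N)$.

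On $\mathcal E$, the vector $h$ lies in the plane and is orthogonal to the nonzero projection of $Y_{j_{k-1}}$. So sharing a sector implies $|W|\le\gamma/2$. It follows that
$$\gamma^{-1}\,\mathbb E\big[1_{\mathcal E}\,\psi(W/\gamma)\big]\ge\frac1{2\gamma}\Big(\frac1{2N}-k^2\varepsilon\Big)\ge\frac c{\sqrt k}.$$
Applying (A.7) to the signs of column $j_k$, we obtain
$$\mathbb E\big[1_{\mathcal E}\,\psi\big((W-2\varepsilon)/\varepsilon\big)\big]\ge c\varepsilon/\sqrt k .$$

Let $\mathcal H$ be the event $\max_i|h_iY_{ij_k}|\ge1/k$. If $h$ is smooth, more than $ak/2$ indices satisfy $|h_iD_{ij_k}|>\beta/\theta_0\ge1/k$. For each of them, independently, $|Y_{ij_k}|\ge|D_{ij_k}|$ with probability at least $1/2$. Thus $\mathbb P(\mathcal E\setminus\mathcal H)\le2^{-ak/2}$, and
$$V(S,T)=1_{\mathcal E\cap\mathcal H}\ \psi\big((W-2\varepsilon)/\varepsilon\big)$$
satisfies $\mathbb EV\ge c\varepsilon/\sqrt k$.

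*Second moment.* For $j\in\mathcal C$ put $Z_j=\mathbb E_{S,T}[V(S,T)1_{\{j_k=j\}}]$, which is a function of $Y$. Fix $j$ with $\mathbb EZ_j\ge c\varepsilon/(\ell\sqrt k)$.

Expand $Z_j^2$ using two independent pairs $(S,T)$ and $(S',T')$. Only pairs whose last column is $j$ contribute. Condition on both pairs, on all signs outside column $j$, and on the signs of column $j$ in the rows $S$. This determines $V(S,T)$, as well as the normal vector and the event $\mathcal E$ of the second pair. If $|S\cap S'|\le ak/4$, then (A.6) bounds the conditional mean of $V(S',T')$ by $\varepsilon\sqrt k$.

Given $S$, a larger intersection has probability at most $2\cdot2^k(2k/\ell)^{ak/4}\le\varepsilon$. Given $S'$, the last column of $T'$ equals $j$ with probability at most $2/\ell$. Therefore
$$\mathbb EZ_j^2\le\frac{4\varepsilon\sqrt k}\ell\,\mathbb EZ_j,\qquad\mathbb P(Z_j>0)\ge\frac{(\mathbb EZ_j)^2}{\mathbb EZ_j^2}\ge\frac ck .$$

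*Stability.* If $Z_j>0$, some pair has $V(S,T)>0$. For this pair $\varepsilon<W<3\varepsilon$, so $M=Y_{ST}$ is nonsingular, and the last row of $M^{-1}$ is $h^T/W$. By $\mathcal H$, some $i$ satisfies
$$|M_{ik}(M^{-1})_{ki}|\ge\frac1{3k\varepsilon}.\tag{A.9}$$

If $Mx=b$, then $|x_k|\le\|b\|/\varepsilon$. By $\mathcal E$, the remaining coordinates have norm at most $(k/\varepsilon)(1+\sqrt{2\Lambda k}/\varepsilon)\|b\|$. Hence $\|M^{-1}\|\le k^2\varepsilon^{-2}$.

Changing each entry of $M$ by at most $\varepsilon^5$ therefore leaves it nonsingular and changes its inverse by at most $2k^5\varepsilon$ in norm. The product in (A.9) changes by at most $1$, so it remains greater than $\varepsilon^{-1/2}$. This proves Lemma 3.1. $\square$
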